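# ALMOST-EVERYWHERE SOLVABILITY OF STOCHASTIC MULTIOBJECTIVE BILEVEL PROGRAMS IN THE PARETO SENSE IS INDEPENDENT OF ZFC

Claude

*Autonomous unpublished manuscript*

**Abstract:** We study stochastic multiobjective bilevel programs with compact constraint sets and a convex lower level. We ask whether any sampling method can converge to a solution whenever one exists. For the nine combinations of weak, proper and ordinary Pareto optimality at the two levels, we determine whether one limit, two limits or no Borel rule suffices for all distributions. We then require convergence only for almost every distribution under a given prior. This is achievable in eight combinations. With Pareto optimality at both levels, it is achievable for at most two upper-level objectives. For three or more, it is equivalent to the Lebesgue measurability of all $\Sigma^1_2$ sets, and hence independent of ZFC if ZFC is consistent. For the pessimistic model with objective-wise worst cases, this equivalence holds with one or two objectives, while with three or more the assertion is equiconsistent with an inaccessible cardinal. The hard programs have at most five variables, linear upper-level objectives and piecewise polynomial lower-level integrands. Their distributions form one-parameter families with $C^\infty$ densities.

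**Key words:** *stochastic multiobjective bilevel program, sample average approximation, Pareto efficiency, measurable selection, independence*

**Mathematics Subject Classification:** *90C15, 90C29, 03E15, 03E35*

## 1 Introduction

A bilevel program describes a leader who must anticipate the response of a follower. When both have several objectives given by expectations, one obtains the stochastic multiobjective bilevel program of Luo and Lin [18]:

$$\min\ F_P(x,y):=\mathbf E_P[F(x,y,\xi)]\quad\text{s.t.}\quad x\in X,\ y\in S_P(x),\tag{1.1}$$

where $S_P(x)$ is the solution set of

$$\min_y\ f_P(x,y):=\mathbf E_P[f(x,y,\xi)]\quad\text{s.t.}\quad y\in Y.\tag{1.2}$$

Here $F$ has $p$ components, $f$ has $q$ components that are convex in $y$, and the law $P$ of $\xi$ is known through independent samples. Problem (1.1) is the *optimistic* model. We also consider the *pessimistic* model

$$\min_{x\in X}\ \Phi_P(x),\qquad \Phi_{P,i}(x):=\sup_{y\in S_P(x)}F_{P,i}(x,y),\quad i=1,\dots,p,\tag{1.3}$$

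in which the worst case is taken objective by objective, as in [17].

The known convergence results rely on well-behaved solution concepts. Bonnel and Morgan [7] gave a penalty method for a weakly efficient lower level. Bonnel and Collonge [6] proved consistency of sample average approximation (SAA) for optimization over a Pareto set, under strict convexity or in the outcome space. Other formulations with a multiobjective follower are discussed in [13]. Luo and Lin combined SAA with a gap-function penalty and proved that accumulation points are, with probability one, weak Pareto solutions of (1.1). They closed by proposing an extension to cone efficient and properly efficient solutions. This matters because a weak Pareto solution may still be improvable in some objectives at no cost in the others.

On the negative side, nonconvex lower levels are known to be numerically unstable [2]. Bolte et al. [5] showed that smooth bilevel programs can represent very general lower semicontinuous functions, and remarked that non-Borel sets can occur. Analytic sets are familiar in stochastic control [4], and more complicated sets arise from inf–sup operations on Borel data, for example in parametrized games [20]. Ben-David et al. [3] found a learning problem whose solvability is independent of the usual axioms of set theory (ZFC). Their learners need not be measurable, whereas all methods below are Borel.

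We determine how far the extension proposed in [18] can be carried out by any method, assuming that $X$ and $Y$ are compact. Theorem 3.2 treats convergence for all distributions. Since this is impossible in several cases, we then allow a method to know a prior on the distributions and to fail on a null set. Theorem 4.5 shows that this weaker goal is always attainable for (1.1) unless both levels use Pareto optimality. With Pareto optimality at both levels, the assertion that it is always attainable has the following status.

| | $p\le2$ | $p\ge3$ |
|---|---|---|
| optimistic | provable in ZFC | equivalent to $\Sigma^1_2$-measurability |
| pessimistic | equivalent to $\Sigma^1_2$-measurability | equiconsistent with an inaccessible cardinal |

In particular, ZFC, if consistent, does not decide the question for the single program

$$\begin{aligned}\min\ \ &(x_1+2y_1,\ -x_1+2y_1,\ x_2+2y_1)\quad\text{s.t.}\quad x\in[0,1]^2,\\ &y\text{ is Pareto optimal for }\min_{y\in[0,1]^2}\big(\mathbf E_P[(r-\|x-c\|^2)_+^3(y_2-sy_1)_+^3],\ -y_2\big),\end{aligned}\tag{1.4}$$

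where $\xi=(c,r,s)\in[-2,2]^4$.

The set-theoretic results that we use are classical. Counting limits follows Hansen [14], the category argument in Section 3 follows [8, 9], and Lemma 4.2 is Doob's argument [10]. Our contribution is the realization of projective sets by small programs with a convex lower level, the threshold between two and three objectives, and the resulting classification.

Section 2 presents the methods and the test problems. Section 3 studies convergence for all distributions, and Section 4 studies convergence for almost all distributions. Section 5 concludes.

We write $\mathbf e=(1,\dots,1)^T$ and $a_+=\max\{a,0\}$, and denote the section of a set $C$ at $t$ by $C_t$. A $G_\delta$ set is a countable intersection of open sets. In Polish spaces, projections of Borel sets are *analytic*, and their complements are *coanalytic*. Projections of coanalytic sets are $\Sigma^1_2$, their complements are $\Pi^1_2$, and projections of these are $\Sigma^1_3$. Continuing in this way gives the *projective* sets. All classes are boldface. Each level is closed under countable unions, countable intersections and Borel preimages.

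## 2 SAA-Based Approximation Methods and Test Problems

A *program* consists of data $(X,Y,\Xi,F,f)$ satisfying the following assumptions.

**(A1)** The set $X\subset R^n$ is nonempty and compact, $Y\subset R^m$ is nonempty, compact and convex, and $\xi$ takes values in a closed subset $\Xi$ of a Euclidean space.

**(A2)** The maps $F$, $f$ and $\nabla_yf$ are Borel in $\xi$, continuous in $(x,y)$, and bounded in norm on $X\times Y$ by a Borel function $\mathcal K(\xi)$. Each $f_i(x,\cdot,\xi)$ is convex on $Y$.

Let $\mathcal P$ be the standard Borel space of laws with $\mathbf E_P[\mathcal K^2]<\infty$. The mean functions are Borel in $P$ and continuous in $(x,y)$, hence jointly Borel.

Consider the minimization of a map $\Psi$ into $R^p$. Fix a feasible $w$, and let $d=\Psi(w)-\Psi(w')$, where $w'$ ranges over the feasible set. The point $w$ is

- *weak Pareto* if always $\min_id_i\le0$;
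- *Pareto* if no $w'$ *dominates* it, that is, gives $d\ge0$ and $d\ne0$;
- *proper Pareto* [12] if, for some $M>0$, always $\max_id_i\le M(-\min_id_i)_+$.

Put $\psi_j(d)=\min_id_i$ for the weak concept, and $\psi_j(d)=\min_id_i+j^{-1}\mathbf e^Td$ for the proper concept. In both cases, $w$ is a solution if and only if

$$\psi_j(\Psi(w)-\Psi(w'))\le0\quad\text{for all feasible }w'\tag{2.1}$$

holds for some positive integer $j$, and then it holds for all large $j$. Indeed, properness gives (2.1) for $j\ge pM$, and (2.1) gives properness with $M=j+p-1$.

After choosing a concept at each level, we denote the solution set by $\mathcal O(P)$. It lies in the decision set, which is $X\times Y$ for (1.1) and $X$ for (1.3). For (1.3) we always use Pareto optimality at both levels.

**Definition 2.1.** Let $\xi^1,\xi^2,\dots$ be independent with law $P$. All maps below take values in the decision set.

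(i) A *one-limit method* is a sequence of Borel maps $w_N(\xi^1,\dots,\xi^N)$. It *solves* $P$ if, with probability one (w.p.1), all its accumulation points lie in $\mathcal O(P)$.

(ii) A *two-limit method* is an array of Borel maps $w_{k,N}(\xi^1,\dots,\xi^N)$. It solves $P$ if w.p.1, for every choice of accumulation points $w_k$ of $(w_{k,N})_N$, all accumulation points of $(w_k)$ lie in $\mathcal O(P)$.

(iii) A *Borel rule* is a Borel map $w(P,\xi^1,\xi^2,\dots)$. It solves $P$ if its value lies in $\mathcal O(P)$ w.p.1.

Part (i) is the notion of convergence in [18, Theorem 3.3]. Any finite number of nested limits yields a Borel rule: take the lexicographically smallest accumulation point at each stage.

We now define two methods for (1.1). Let $\Lambda_\infty$ be the unit simplex in $R^q$, and let $\Lambda_j=\{\lambda\in\Lambda_\infty:\min_i\lambda_i\ge1/(qj)\}$. As in [18], fix $\alpha>0$ and use Fukushima's gap function [11]

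$$h(x,y,\lambda)=\max_{z\in Y}\Big\{(y-z)^T\sum_{i=1}^q\lambda_i\mathbf E_P[\nabla_yf_i(x,y,\xi)]-\frac\alpha2\|y-z\|^2\Big\}.$$

It is nonnegative, and it vanishes exactly when $y$ minimizes $\lambda^Tf_P(x,\cdot)$ on $Y$. Let $h^N$ and $F^N$ be the sample average versions of $h$ and $F_P$. For $j\in\{1,2,\dots,\infty\}$, define the nonempty compact sets

$$K_j=\{(x,y):\min_{\lambda\in\Lambda_j}h(x,y,\lambda)=0\},\qquad K_j^N=\{(x,y):\min_{\lambda\in\Lambda_j}h^N(x,y,\lambda)\le N^{-1/2}\}.$$

By convex scalarization [12], the feasible set of (1.1) is $K_\infty$ for a weak lower level. For a proper lower level, it is the increasing union $\bigcup_{j<\infty}K_j$.

In the weak case, take

$$w_N\in\operatorname{argmin}\{\mathbf e^TF^N(w):w\in K_\infty^N\}.\tag{2.2}$$

In the proper case, with a weak or proper upper level, compute

$$R^N_{j,k}=\min_{w\in K_j^N}\max_{w'\in K_k^N}\psi_j\big(F^N(w)-F^N(w')\big),\qquad 1\le j\le k.\tag{2.3}$$

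Choose the least $j$ with $R^N_{j,k}\le1/k$, or $j=k$ if there is none. Let $w_{k,N}$ be a corresponding minimizer. All minimizers can be chosen in a Borel way by the measurable maximum theorem [1].

For the test problems and the later analysis, we need the following facts from [16].

**(D1)** The projections defining $\Sigma^1_2$ and $\Sigma^1_3$ sets may be taken along any nondegenerate compact interval. Every analytic set is the projection of a $G_\delta$ set along such an interval.

**(D2)** Analytic sets are universally measurable, that is, measurable for the completion of every Borel probability. A set that is analytic and coanalytic is Borel. The interval $[0,1]$ contains a non-Borel analytic set, and two disjoint coanalytic sets that no Borel set separates.

**(D3)** A Borel relation with $\sigma$-compact sections has a Borel projection (Arsenin–Kunugui). For an analytic relation, the set of points with uncountable section is analytic (Mazurkiewicz–Sierpiński).

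**(D4)** On its projection, a Borel relation has a universally measurable selection (Jankov–von Neumann), and a coanalytic relation has a selection with coanalytic graph (Kondô).

Let $U=[0,1]^\ell$ and $\xi=(c,r,s)\in\Xi=[-2,2]^{\ell+2}$, where $c\in R^\ell$. A *smooth family* is a family $(P_t)_{t\in[0,1]}$ of laws on $\Xi$ whose densities are jointly $C^\infty$ in $(t,\xi)$. Such a family is continuous in total variation.

**Lemma 2.2.** *For every upper semicontinuous $a:[0,1]\times U\to R$, there is a smooth family whose density is positive exactly on*

$$O=\{(t,\xi)\in[0,1]\times\operatorname{int}\Xi:\ a(t,u)<s\ \text{ for all }u\in U\text{ with }\|u-c\|^2\le r\}.$$

*Proof.* The conditions $\|u-c\|^2\le r$ and $a(t,u)\ge s$ define a closed set. Its projection along the compact set $U$ is closed, so $O$ is relatively open in $[0,1]\times R^{\ell+2}$. Every open subset of a Euclidean space is the positivity set of a nonnegative $C^\infty$ function. Take such a function for $O$ and divide it by its integral over $\Xi$. This integral is smooth in $t$. It is positive because $O_t$ contains all interior points with $r<0$. □

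Put $\theta(\tau)=\tau_+^3$ and, for $y\in[0,1]^2$,

$$\beta(u,\xi)=\theta(r-\|u-c\|^2),\qquad g(u,y,\xi)=\beta(u,\xi)\,\theta(y_2-sy_1)+L\|u\|^2.$$

On bounded sets, $(\theta')^2$ is bounded by a constant multiple of $\theta$, and also by a constant multiple of $\theta''$. Consider the Hessian of $(u,v)\mapsto\beta(u,\xi)\theta(v)$ for bounded $v$. Its $(u,u)$ block is bounded. The squared norm of its mixed block is at most a constant times its $(v,v)$ entry $\beta\theta''(v)$. Hence we can fix $L$ so that $g(\cdot,\cdot,\xi)$ is jointly convex on $U\times[0,1]^2$ for all $\xi\in\Xi$.

With $X=[0,1]^n$, we use three convex lower-level problems:

$$\min_{y\in[0,1]^2}\ \big(\mathbf E_P[g(x,y,\xi)],\ -y_2\big),\tag{2.4}$$

$$\min_{y\in[0,1]^2}\ \big(x_2y_1-\mathbf E_P[\beta(x,\xi)]\,y_2,\ -y_1\big),\tag{2.5}$$

$$\min_{(z,y)\in[0,1]^3}\ \big(z,\ -z,\ \mathbf E_P[g((x,z),y,\xi)],\ -y_2\big).\tag{2.6}$$

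Here $\ell=n$ in (2.4), $\ell=n=2$ in (2.5), and $\ell=n+1$ in (2.6). The integrands have uniformly Lipschitz second derivatives, so they also satisfy the smoothness and integrability assumptions of [18]. All proofs remain valid for the $C^\infty$ choice $\theta(\tau)=\int_0^{\tau_+}e^{-1/\eta}\,d\eta$.

The next lemma shows that the follower's response can test whether $(t,x)$ lies in a prescribed set.

**Lemma 2.3.** *Let $W\subset[0,1]\times X$. In each case below, there is a smooth family with the stated property.*

(a) *Let $W$ be $G_\delta$, and let $\sigma(y)=y_1$. The minimum of $\sigma$ over the Pareto set of (2.4) is $0$ for $(t,x)\in W$ and $1$ otherwise. The value $0$ is attained only at $y=0$.*

(b) *Let $W=Z\cap\{x_2>0\}$ with $Z$ closed, and let $\sigma(y)=y_1+y_2$. The minimum of $\sigma$ over the proper Pareto set of (2.5) is $0$ on $W$. Outside $W$ it is at least $1$, with equality if $x_2>0$.*

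(c) *Let $W$ be coanalytic, and let $\sigma(y)=1-y_1$. The maximum of $\sigma$ over the Pareto set of (2.6) is $0$ on $W$ and $1$ otherwise.*

*Proof.* (a) Write $W=\bigcap_{j\ge1}W_j$ with $W_j$ open, and put $a=\sum_j2^{-j}\mathbf 1_{W_j^c}$. This function is upper semicontinuous, takes values in $[0,1]$, and vanishes exactly on $W$. Apply Lemma 2.2. Fix $(t,x)$, write $a=a(t,x)$, and let

$$\gamma(y)=\mathbf E_{P_t}[\beta(x,\xi)\theta(y_2-sy_1)].$$

Wherever the density and $\beta(x,\xi)$ are both positive, we have $s>a\ge0$. Thus $\gamma(y)=0$ if $y_2\le ay_1$.

If $y_2>ay_1$, choose $s\in(a,2)$ with $y_2>sy_1$, and take $c=x$. By upper semicontinuity, $(t,c,r,s)\in O$ for small $r>0$. The density and the integrand are positive near this point, so $\gamma(y)>0$. Therefore

$$\gamma(y)=0\iff y_2\le ay_1.\tag{2.7}$$

If $\gamma(y)>0$ and $y_1<1$, then $\gamma(1,y_2)<\gamma(y)$, because $s>0$ wherever the integrand contributes. Hence every Pareto point with $y_1<1$ satisfies $y_2\le ay_1$.

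If $a>0$, any such point is dominated by $(1,a)$. The Pareto set, which is nonempty by compactness, then lies in $\{y_1=1\}$. If $a=0$, then (2.7) shows that $(0,0)$ is Pareto, and it is the only Pareto point with $y_1=0$.

(b) Apply Lemma 2.2 with $a=2\cdot\mathbf 1_Z$, and let $b=\mathbf E_{P_t}[\beta(x,\xi)]$. If $(t,x)\in Z$, positivity of both $\beta$ and the density would force $s>2$, so $b=0$. Otherwise, taking $c=x$, $s=1$ and small $r>0$ shows that $b>0$.

The proper Pareto points are the minimizers of $(\lambda_1x_2-\lambda_2)y_1-\lambda_1by_2$ with $\lambda_1,\lambda_2>0$. Thus $y_1=1$ if $x_2=0$, and $y_1$ is arbitrary otherwise. Likewise, $y_2=1$ if $b>0$, and $y_2$ is arbitrary otherwise. This gives the claim.

(c) By (D1), the complement of $W$ is the projection of a $G_\delta$ set $G\subset[0,1]\times X\times[0,1]$. Apply (a) to $G$, with $(x,z)$ in place of $x$. Because of the objectives $z$ and $-z$, domination in (2.6) occurs only between points with the same $z$. So a Pareto point with $y_1=0$ exists if $(t,x,z)\in G$ for some $z$. Otherwise all Pareto points have $y_1=1$. □

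For the upper level, we use either $F=\sigma(y)$ or, when $n=2$,

$$F(x,y)=(x_1,-x_1,x_2)^T+2\sigma(y)\mathbf e.\tag{2.8}$$

We use the optimistic model in cases (a) and (b), and the pessimistic model in case (c). Case (a) with (2.8) is program (1.4), since the term $L\|x\|^2$ does not affect the follower.

**Lemma 2.4.** *In Lemma 2.3, let $n=2$ and $W\supset\{x_2=1\}$. The upper-level Pareto solutions for (2.8) are exactly the points $x\in W_t$ such that $W_t$ contains no $(x_1,x_2')$ with $x_2'<x_2$. In the optimistic cases, they are paired with $y=0$.*

*Proof.* Every candidate has objective vector $(x_1,-x_1,x_2)^T+2\sigma\mathbf e$ with $\sigma\ge0$, where $\sigma$ denotes the worst-case value in case (c).

If $x\notin W_t$, then $\sigma\ge1$, and the candidate is dominated by $(x_1,1)$ with $\sigma=0$. If $x\in W_t$ and $\sigma>0$, it is dominated by the same $x$ with $\sigma=0$.

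Finally, consider a candidate with $\sigma=0$. Adding the first two objectives shows that a dominating candidate also has $\sigma=0$. It therefore lies over $W_t$, with the same $x_1$ and a smaller $x_2$. Conversely, every such point dominates. □

**Theorem 2.5.** *Let $C\subset[0,1]^2$.*

(i) *If $C$ is coanalytic, there is a smooth family for which (1.4), with Pareto optimality at both levels, has $\mathcal O(P_t)=C_t\times\{1\}\times\{(0,0)\}$ for all $t$.*

(ii) *If $C$ is coanalytic, there is a smooth family for which the pessimistic program with $n=1$, lower level (2.6) and $F=1-y_1$ has $\Phi_{P_t}=1-\mathbf 1_{C_t}$ for all $t$.*

(iii) *If $C$ is $\Pi^1_2$, there is a smooth family for which the pessimistic program with $n=2$, lower level (2.6) and objective (2.8) has $\mathcal O(P_t)=C_t\times\{1\}$ for all $t$.*

*Proof.* Part (ii) is Lemma 2.3(c).

For (i) and (iii), write $[0,1]^2\setminus C$ as the projection of a set $B\subset[0,1]^2\times[\frac12,\frac34]$. By (D1), we can take $B$ to be $G_\delta$ in (i) and coanalytic in (iii). Put

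$$W=\{x_2=1\}\cup\bigcup_{j\ge0}\{(t,x_1,2^{-j}v):(t,x_1,v)\in B\}.$$

The scaled copies of $B$ lie in pairwise disjoint open slabs. Hence $W$ is $G_\delta$ in (i), and it is coanalytic in (iii).

If $(t,x_1)\in C$, the section of $W$ at $(t,x_1)$ is $\{1\}$. Otherwise this section has infimum $0$ and no least element. Lemma 2.4 gives the result. □

**Remark 2.6.** By Theorem 2.5(i) and (D2), the solution set of one instance of (1.4) can fail to be analytic. It then cannot be characterized by the existence of weights or multipliers, in any Polish space, that satisfy Borel conditions.

## 3 Convergence Analysis for All Distributions

We first establish convergence of the sampled constraint sets.

**Lemma 3.1.** *Let* (A1)–(A2) *hold and let $P\in\mathcal P$. With probability one, $F^N\to F_P$ uniformly, and $K_j^N\to K_j$ in Hausdorff distance for every $j\in\{1,2,\dots,\infty\}$.*

*Proof.* The uniform strong law for continuous integrands with an integrable envelope gives $F^N\to F_P$ and $h^N\to h$ uniformly w.p.1. Hence accumulation points of sequences from $K_j^N$ lie in $K_j$.

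Conversely, suppose that $h(x,y,\lambda)=0$, and let $\Delta_N$ be the sampling error of the weighted gradient at this point. The optimality of $y$ gives

$$h^N(x,y,\lambda)\le\max_{z}\Big\{(y-z)^T\Delta_N-\frac\alpha2\|y-z\|^2\Big\}\le\frac{\|\Delta_N\|^2}{2\alpha}.$$

By the law of the iterated logarithm, the right side is $o(N^{-1/2})$ w.p.1. So each point of a countable dense subset of $K_j$ eventually belongs to $K_j^N$. Compactness completes the proof. □

**Theorem 3.2.** *Under* (A1)–(A2), *the number of limits needed for (1.1) is as follows.*

| | upper weak | upper proper | upper Pareto |
|---|---|---|---|
| lower weak | 1 | 1 | 1 |
| lower proper | 2 | 2 | no Borel rule |
| lower Pareto | no Borel rule | no Borel rule | no Borel rule |

*An entry 1 or 2 means that, for every program, method (2.2) or (2.3), respectively, solves every $P$ with $\mathcal O(P)\ne\emptyset$. An entry 2 also means that, for some program, no one-limit method does so. In the remaining cases, there is a program for which no Borel rule does so. Each failure occurs within a smooth family all of whose members have solutions.*

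*Proof.* (i) *The first row.* By Lemma 3.1, every accumulation point of (2.2) minimizes $\mathbf e^TF_P$ on $K_\infty$. Such a point satisfies (2.1) for the proper concept. It is therefore also Pareto and weak Pareto.

(ii) *Two limits suffice.* Let $R_{j,k}$ be the quantity (2.3) formed with $K_j$, $K_k$ and $F_P$. It is nonnegative and nondecreasing in $k$. By Lemma 3.1, w.p.1 we have $R^N_{j,k}\to R_{j,k}$ for all $j\le k$.

A solution lies in $K_j$ and satisfies (2.1) for all large $j$. Hence there is a least $j^*$ such that $R_{j^*,k}=0$ for all $k\ge j^*$. For each $j<j^*$, monotonicity gives $R_{j,k}>1/k$ for all large $k$. Thus, for each large $k$, the method selects $j^*$ for all large $N$.

Every accumulation point $w_k$ of $(w_{k,N})_N$ then lies in $K_{j^*}$ and satisfies

$$\psi_{j^*}(F_P(w_k)-F_P(w'))\le0\quad\text{for all }w'\in K_k.$$

Every accumulation point of $(w_k)$ lies in $K_{j^*}$ and satisfies this inequality on $\bigcup_{k<\infty}K_k$. By (2.1), it is a solution.

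(iii) *One limit does not suffice in the second row.* Enumerate the rationals in $[0,1]$ as $t_1,t_2,\dots$. Apply Lemma 2.3(b) to the closed set

$$Z=\{x_2=0\}\cup\{(t_j,0,1/j):j\ge1\}.$$

Take $F=\sigma$, so that the three upper-level concepts coincide. The optimal value is attained. It equals $0$ for rational $t$ and $1$ for irrational $t$.

If a one-limit method solved every $P_t$, the continuous functions $t\mapsto\mathbf E_{P_t}[F(w_N)]$ would converge pointwise to this value. By Baire's theorem, the limit would have a point of continuity, which is false.

(iv) *The third row.* Choose a $G_\delta$ set $W\subset[0,1]^2$ whose projection $A$ on the $t$-axis is not Borel. Apply Lemma 2.3(a) with $n=1$, and take $F=\sigma$. The optimal value is attained and equals $1-\mathbf 1_A(t)$. A Borel rule $w$ solving every $P_t$ would express it as the Borel function $t\mapsto\mathbf E_{P_t}[F(w)]$, a contradiction.

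(v) *Proper lower level and Pareto upper level.* Let $A_0,A_1$ be the complements of two disjoint coanalytic subsets of $[0,1]$ that no Borel set separates. Then $A_0\cup A_1=[0,1]$. Choose $G_\delta$ sets

$$G_0\subset[0,1]\times[0,\tfrac13],\qquad G_1\subset[0,1]\times[\tfrac23,1]$$

projecting onto $A_0$ and $A_1$, and let $G=G_0\cup G_1$. Write $[0,1]^2\setminus G$ as an increasing union of compact sets $Q_j$. Apply Lemma 2.3(b) to the closed set

$$Z=\{x_2\in\{0,1\}\}\cup\bigcup_{j\ge1}Q_j\times\{1/(j+1)\},$$

and use the objective (2.8). By Lemma 2.4, $\mathcal O(P_t)=G_t\times\{1\}\times\{(0,0)\}$, which is nonempty.

Suppose that a Borel rule solves every $P_t$. Let $B$ be the Borel set of those $t$ for which its output has $x_1>1/2$ with positive probability. Then $B\subset A_1$ and $B^c\subset A_0$. So $B$ separates $A_0^c$ from $A_1^c$, a contradiction. □

## 4 Convergence Analysis for Almost All Distributions

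The failures in Theorem 3.2 might be confined to exceptional distributions. We now examine whether this is so.

**Definition 4.1.** A program, with given solution concepts, is *almost solvable* if for every Borel probability $\pi$ on $\mathcal P$ there is a one-limit method that solves every $P$ with $\mathcal O(P)\ne\emptyset$ outside a $\pi$-null set.

Let $(\mathrm{LM}_k)$ be the statement that every $\Sigma^1_k$ subset of $[0,1]$ is Lebesgue measurable. We use the following results.

**(S1)** Gödel's axiom of constructibility is consistent with ZFC if ZFC is consistent. It implies that $(\mathrm{LM}_2)$ fails. It also yields a well-ordering $\preceq$ of $[0,1]$ with countable initial segments, such that the relation "the sequence $(\tau_i)$ enumerates $\{\tau:\tau\preceq t\}$" is $\Sigma^1_2$ [15, Chapter 25].

**(S2)** If ZFC is consistent, so is ZFC with $(\mathrm{LM}_2)$. Indeed, $(\mathrm{LM}_2)$ follows from Martin's axiom and the negation of the continuum hypothesis [15, 19].

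**(S3)** If ZFC with an inaccessible cardinal is consistent, so is ZFC with the following statement. For every projective $C\subset[0,1]^2$, there is a Borel map $\varphi$ such that $\varphi(t)\in C_t$ for every $t$ with $C_t\ne\emptyset$ outside a null set (Solovay [22]).

**(S4)** $(\mathrm{LM}_3)$ implies that $\omega_1$ is an inaccessible cardinal in the constructible universe (Shelah [21]).

Every nonatomic probability on a standard Borel space is Borel isomorphic to Lebesgue measure on $[0,1]$, and a probability has at most countably many atoms [16]. Hence $(\mathrm{LM}_2)$ implies universal measurability of all $\Sigma^1_2$ sets. Similarly, the selection property in (S3) extends to every Borel probability on a standard Borel space.

**Lemma 4.2.** *Let $\varphi$ be a $\pi$-measurable map from a $\pi$-measurable subset of $\mathcal P$ into the decision set. There is a one-limit method such that $w_N\to\varphi(P)$ w.p.1 for $\pi$-almost every $P$ in this subset.*

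*Proof.* Extend $\varphi$ by a constant and modify it on a null set, so that it is Borel. Draw $P$ from $\pi$, and then draw the sample from $P$. The empirical laws converge weakly to $P$ almost surely, so $\varphi(P)$ agrees almost surely with a Borel function of the sample path.

By martingale convergence, $\mathbf E[\varphi(P)\mid\xi^1,\dots,\xi^N]\to\varphi(P)$ almost surely. Let $w_N$ be a Borel choice of a nearest point of the decision set to this conditional expectation. Fubini's theorem gives the claim. □

The next lemma explains the threshold between two and three objectives. In the plane, domination by any set is determined by countably many half-lines.

**Lemma 4.3.** *Let $V\subset\mathcal P\times R^p$ be analytic, or let it be $\Sigma^1_2$ and assume $(\mathrm{LM}_2)$. For every $\pi$, there is a Borel set $\mathcal P_0$ of full measure such that the following subsets of $\mathcal P_0\times R^p$ are Borel:*

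(i) *$\{(P,v):\psi_j(v-v')>0\text{ for some }v'\in V_P\}$, for each $j$ and either choice of $\psi_j$;*

(ii) *$\{(P,v):\text{some }v'\in V_P\text{ dominates }v\}$, provided that $p\le2$.*

*Proof.* Under either hypothesis, intersecting $V$ with a Borel set and projecting to $\mathcal P$ gives a $\pi$-measurable set. Moreover, countably many $\pi$-measurable sets and functions become Borel after a Borel null set is removed.

(i) For fixed $P$, the set of such $v$ is open and upward closed. So it contains $v$ if and only if it contains a rational vector $v''\le v$. For each rational $v''$, membership is a $\pi$-measurable condition on $P$. This proves (i).

(ii) The case $p=1$ is contained in (i). For $p=2$ and rational $\eta$, put

$$b_\eta(P)=\inf\{v_2':v'\in V_P,\ v_1'<\eta\}\in[-\infty,+\infty].$$

These functions are $\pi$-measurable, so we may assume that they are Borel on $\mathcal P_0$. The set $I_\eta$ of those $P\in\mathcal P_0$ for which the infimum is attained is then a projection of the kind described above. After shrinking $\mathcal P_0$, all the sets $I_\eta$ are Borel as well.

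There is a point $v'\in V_P$ with $v_1'<v_1$ and $v_2'\le v_2$ if and only if, for some rational $\eta<v_1$,

$$b_\eta(P)<v_2\qquad\text{or}\qquad\big(b_\eta(P)=v_2\ \text{ and }\ P\in I_\eta\big).$$

This is a Borel condition. The same argument applies with the coordinates exchanged, and every domination is of one of these two kinds. □

Conversely, a convergent method forces certain sets to be measurable.

**Lemma 4.4.** *Let $C\subset[0,1]^2$ be coanalytic, or let it be $\Pi^1_2$ and assume $(\mathrm{LM}_2)$. Consider an almost solvable program and a smooth family. Suppose that, whenever $C_t\neq\emptyset$, the set $\mathcal O(P_t)$ is nonempty and all its points have $x_1\in C_t$. Then $A=\{t:C_t\ne\emptyset\}$ is Lebesgue measurable.*

*Proof.* Let $\pi$ be the image of Lebesgue measure under $t\mapsto P_t$, and take a method from Definition 4.1. For a sample path $\omega$, let $\chi(\omega)$ be the first coordinate of the lexicographically smallest accumulation point. This is a Borel function. The set

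$$D=\{(t,\omega):(t,\chi(\omega))\in C\}$$

is a Borel preimage of $C$, so it is universally measurable under either hypothesis.

Choose Borel sets $D'\subset D\subset D''$ whose difference is null for $dt\,P_t^\infty(d\omega)$. Then $P_t^\infty(D'_t)=P_t^\infty(D''_t)$ for almost every $t$. If $t\notin A$, then $D_t$ is empty. For every $t\in A$ outside a null set, the method solves $P_t$, so $P_t^\infty(D''_t)=1$. Hence $\mathbf 1_A$ agrees almost everywhere with the Borel function $t\mapsto P_t^\infty(D'_t)$. □

We can now prove the main result.

**Theorem 4.5.** *Consider programs satisfying* (A1)–(A2).

(i) *Every optimistic program is almost solvable if at least one level uses the weak or the proper concept. The same holds with Pareto optimality at both levels if $p\le2$.*

(ii) *With Pareto optimality at both levels, each of the following statements is equivalent to $(\mathrm{LM}_2)$, and is therefore independent of ZFC if ZFC is consistent:*

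- *program (1.4) is almost solvable;*
- *for a fixed $p\ge3$, every optimistic program with $p$ upper-level objectives is almost solvable;*
- *for a fixed $p\in\{1,2\}$, every pessimistic program with $p$ upper-level objectives is almost solvable.*

(iii) *Fix $p\ge3$. The statement that every pessimistic program with $p$ upper-level objectives is almost solvable implies $(\mathrm{LM}_3)$. It is consistent with ZFC if and only if the existence of an inaccessible cardinal is.*

*Proof.* For all three lower-level concepts, the relation

$$\mathcal F=\{(P,x,y):x\in X,\ y\in S_P(x)\}$$

is Borel. For the weak and proper concepts, this follows from the definition of $K_j$. For the Pareto concept, the relation "$z\in Y$ dominates $y$ in (1.2)" is Borel with $\sigma$-compact sections in $z$, so (D3) applies.

(i) Fix $\pi$. We claim that the solution relation $\{(P,w):w\in\mathcal O(P)\}$ is Borel after $P$ is restricted to a Borel set of full measure.

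If the upper level is weak or proper, apply (2.1) and Lemma 4.3(i) to the analytic set

$$V=\{(P,F_P(w)):(P,w)\in\mathcal F\}.$$

If the upper level is Pareto and $p\le2$, apply Lemma 4.3(ii) to the same set. If the upper level is Pareto and the lower level is weak or proper, the feasible points dominating a given point form a $\sigma$-compact set, so (D3) applies.

This proves the claim. The Jankov–von Neumann theorem and Lemma 4.2 now give the required method.

(ii) Assume $(\mathrm{LM}_2)$. A map with coanalytic graph has a $\Sigma^1_2$ domain, and its preimages of open sets are $\Sigma^1_2$. By Kondô's theorem, every coanalytic relation therefore has a universally measurable selection.

For an optimistic program, the solution relation is coanalytic: it consists of the points of $\mathcal F$ for which no feasible dominating point exists. Lemma 4.2 gives almost solvability for every $p$.

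For a pessimistic program with $p\le2$, consider

$$\Gamma=\{(P,x,v):x\in X,\ F_P(x,y)\le v\text{ for all }y\in S_P(x)\}.$$

This set is coanalytic, and its defining inequality is equivalent to $\Phi_P(x)\le v$. Its projection $V$ on the coordinates $(P,v)$ is $\Sigma^1_2$. By Lemma 4.3(ii), the triples in $\Gamma$ with $P\in\mathcal P_0$ and with $v$ undominated in $V_P$ form a coanalytic set. These are exactly the triples with $P\in\mathcal P_0$, $x\in\mathcal O(P)$ and $v=\Phi_P(x)$. A measurable selection and Lemma 4.2 again give almost solvability.

Conversely, let $A\subset[0,1]$ be $\Sigma^1_2$, and write it as the projection of a coanalytic set $C\subset[0,1]^2$. If (1.4) is almost solvable, Theorem 2.5(i) and Lemma 4.4 show that $A$ is measurable. If the program in Theorem 2.5(ii) is almost solvable, the same conclusion holds, because its solution set is $C_t$ whenever $C_t\neq\emptyset$.

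Repeating an objective does not change the Pareto solutions, so these two programs cover all the stated values of $p$. Independence follows from (S1) and (S2).

(iii) By repeating an objective, the statement implies its counterpart for $p=1$. So it implies $(\mathrm{LM}_2)$ by (ii).

Let $A\subset[0,1]$ be $\Sigma^1_3$, and write it as the projection of a $\Pi^1_2$ set $C\subset[0,1]^2$. Theorem 2.5(iii) and Lemma 4.4 show that $A$ is measurable. Thus $(\mathrm{LM}_3)$ holds. By (S4), the constructible universe then satisfies ZFC with an inaccessible cardinal.

For the converse, the solution relation of (1.3) is obtained from Borel relations by finitely many quantifiers over Euclidean spaces. It is therefore projective. The selection property in (S3), together with Lemma 4.2, makes every pessimistic program almost solvable. □

Under the axiom of constructibility, the failure is nearly total, even when the solution always exists and is unique.

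**Theorem 4.6.** *Assume the axiom of constructibility. For (1.4) with Pareto optimality at both levels, there is a smooth family with the following properties.*

(i) *Every $P_t$ has exactly one solution.*

(ii) *Every Borel rule returns this solution with probability zero for all but countably many $t$.*

*The same holds for the pessimistic program in Theorem 2.5(ii).*

*Proof.* Let $H\subset[0,1]^3$ be a universal analytic set [16], so that every analytic subset of $[0,1]^2$ is a section $H_\tau$. With the ordering from (S1), define

$$Q=\{(t,v):\ \text{for every }\tau\preceq t,\ \ H_{\tau,t}\text{ is uncountable or }v\notin H_{\tau,t}\}.$$

Each section $Q_t$ omits only countably many points, so it is nonempty.

The set $Q$ is $\Sigma^1_2$. Indeed, $(t,v)\in Q$ means that there is an enumeration $(\tau_i)$ of $\{\tau:\tau\preceq t\}$ such that the stated alternative holds for each $\tau_i$. The enumeration condition is $\Sigma^1_2$ by (S1). By (D3), the alternative defines a union of an analytic set and a coanalytic set.

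Write $Q$ as the projection of a coanalytic subset of $[0,1]^3$, and identify the last two coordinates with one by a Borel isomorphism. This gives a Borel map $\kappa:[0,1]\to[0,1]$ and a coanalytic set $C'\subset[0,1]^2$ such that

$$Q=\{(t,\kappa(v)):(t,v)\in C'\}.$$

By Kondô's theorem, there is a map $\varphi:[0,1]\to[0,1]$ with coanalytic graph $C\subset C'$. Apply Theorem 2.5(i), or (ii), to $C$. For every $t$, the solution is unique and has first coordinate $\varphi(t)$.

Now let $\chi$ be the first coordinate of a Borel rule. The set

$$B=\{(t,\kappa(v)):P_t^\infty(\chi(P_t,\cdot)=v)>0\}$$

is analytic. Its sections are countable, because a probability has at most countably many atoms. Write $B=H_\tau$.

For every $t\succeq\tau$, the inclusion $(t,\kappa(\varphi(t)))\in Q$ gives $\kappa(\varphi(t))\notin B_t$. Hence $P_t^\infty(\chi(P_t,\cdot)=\varphi(t))=0$. Only countably many $t$ precede $\tau$, which proves (ii). □

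In the pessimistic model, the obstruction also affects the optimal value.

**Corollary 4.7.** *Suppose that $(\mathrm{LM}_2)$ fails. For the program in Theorem 2.5(ii), there is a smooth family whose optimal value is attained, lies in $\{0,1\}$, and is not Lebesgue measurable in $t$. No sequence of Borel estimators converges to it in probability for almost every $t$.*

*Proof.* Choose a coanalytic $C$ with nonmeasurable projection $A$. By Theorem 2.5(ii), the optimal value is $1-\mathbf 1_A(t)$. If estimators $v_N$ converged to it as stated, it would be the almost-everywhere limit of the continuous functions $t\mapsto P_t^N(v_N>1/2)$. This is impossible. □

## 5 Conclusions

For compact constraint sets and a convex lower level, we have determined which extensions of the global convergence theorem of Luo and Lin are possible. With a weak Pareto follower, one limit yields a properly efficient upper-level solution. With a proper Pareto follower and a weak or proper upper level, two limits are sufficient and in general necessary. In the other cases, no Borel rule works for all distributions of every program.

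Discarding a null set of distributions removes these obstructions for the optimistic model, except when both levels use Pareto optimality and the leader has at least three objectives. There the answer depends on the axioms of set theory. For the pessimistic model, this dependence begins with one objective, and three objectives carry the consistency strength of an inaccessible cardinal.

These results concern global solutions and the existence of convergent methods. The methods of Section 4 depend on the prior, and no computational efficiency is claimed. The negative results use general $C^\infty$ densities and lower-level objectives that are not strictly convex. They make no assertion about programs whose mean functions are semialgebraic or real analytic.
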